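# Selective Fixed-Point RNNs: From Constant to Linear Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A Fixed-Point RNN evaluates a dense recurrence by iterating a diagonal one. Movahedi et al. (2025) guarantee contraction when the channel mixer satisfies $\|\mathbf I-\mathbf Q\|_2\le q<1$, provided that gates and mixer are input-independent. We remove this restriction. If the logit of each gate varies over a range $R$, the Lipschitz constant is at most $q\cosh(R/2)$ at every width, sequence length and memory timescale. The resulting threshold is exact: beyond it, the dense RNN can explode, and the worst-case number of iterations is linear in the sequence length. Selective gates with an input-independent mixer have three phases, requiring constant, logarithmic and linear numbers of iterations. The first transition is exactly at $q=1/\cosh(R/2)$, and the second is at $q=(1+o(1))\pi/(2R)$ as $R\to\infty$.

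## 1 Introduction

Diagonal linear RNNs can be trained with parallel scans, but their recurrences cannot mix channels. Fixed-Point RNNs (Movahedi et al., 2025) recover a dense recurrence by iterating the layer

$$
f_\theta:(\mathbf x,\mathbf h)\mapsto\mathbf h',\qquad
\mathbf h'_t=\mathbf\Lambda_t\mathbf h'_{t-1}+(\mathbf I-\mathbf\Lambda_t)\big(\mathbf Q_t\mathbf B_t\mathbf x_t+(\mathbf I-\mathbf Q_t)\mathbf h_t\big),
\tag{1}
$$

where $1\le t\le T$ and $\mathbf h'_0=0$. The diagonal *gate* $\mathbf\Lambda_t$ mixes over time, and the *mixer* $\mathbf Q_t$ mixes the $d$ channels.

The expressivity of this construction comes from selectivity, meaning that gates and mixers depend on the input. Its contraction theorem, however, assumes that both are constant. Movahedi et al. support the selective case with experiments and leave convergence rates to future work. Two questions remain:

1. Under which condition does the selective layer contract?
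2. How many iterations does it need when that condition fails?

We answer both in terms of $q$, a bound on $\|\mathbf I-\mathbf Q_t\|_2$, and $R$, the range over which the input can move a gate's logit.

| Mixers | $O(1)$ iterations | $\Theta(\log T)$ iterations | $\Theta(T)$ iterations |
|---|---|---|---|
| General | $\frac1q>\cosh\frac R2$ | | $\frac1q<\cosh\frac R2$ |
| Semidefinite | $\frac1q>\cosh^2\frac R4$ | | $\frac1q<\cosh^2\frac R4$ |
| Static | $\frac1q>\cosh\frac R2$ | $\frac2\pi R+7<\frac1q<\cosh\frac R2$ | $\frac1q<\frac2\pi(R-2\ln R-5)$, $R\ge10$ |

*Table 1: Worst-case number of iterations over all widths, for the mixer classes defined in Sec. 2. Input-independent gates correspond to $R=0$.*

**Summary.** We make three contributions.

1. We determine the exact worst-case Lipschitz constant of the selective layer, and extend the bound to hidden state dependence (Thms. 3.1 and 3.4).
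2. We find the exact threshold between constant and linear iteration counts, both for general mixers and for semidefinite mixers such as a single Householder factor (Thms. 3.2 and 3.3).
3. We show that an input-independent mixer opens a logarithmic phase. We locate its beginning exactly and its end asymptotically (Thm. 4.1).

## 2 Background

**Scans and mixers.** Write $\mathbf M_t=\mathbf I-\mathbf Q_t$ and $\mathbf u_t=\mathbf Q_t\mathbf B_t\mathbf x_t$. We allow gates, mixers and $\mathbf u_t$ to be arbitrary functions of the input. In one channel, the *scan* $h=Sv$ is $h_t=\lambda_th_{t-1}+(1-\lambda_t)v_t$. With the time constant $\tau_t=\lambda_t/(1-\lambda_t)$ and the difference $(\nabla h)_t=h_t-h_{t-1}$, this reads

$$
h+\tau\nabla h=v. \tag{2}
$$

Let $\mathbf S$ apply the scans of all channels, and put $\mathbf K=\mathbf S\mathbf M$. Then $f_\theta(\mathbf x,\mathbf h)=\mathbf S\mathbf u+\mathbf K\mathbf h$. Throughout, $\|\cdot\|$ is the Euclidean norm or its operator norm, and $\|\mathbf M_t\|\le q$ with $0<q<1$.

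The matrix $\mathbf K$ is block triangular with diagonal blocks of norm at most $q$. Hence there is a unique fixed point $\mathbf h^*$, and the iterates satisfy $\mathbf h^\ell-\mathbf h^*=\mathbf K^\ell(\mathbf h^0-\mathbf h^*)$.

**The input-independent theorem.** Theorem 3.1 of Movahedi et al. states that $\|\mathbf K\|<1$ for constant $\mathbf\Lambda,\mathbf Q$ with $\|\mathbf\Lambda\|<1$ and $\|\mathbf I-\mathbf Q\|<1$. The gates must be understood as nonnegative, as in their parametrization: $d=T=1$, $\lambda=-1/2$, $M=0.9$ gives $K=1.35$. We also take nonnegative gates.

**Gate range.** The logit of a gate is $z=\ln\tau$, so that $\lambda=\operatorname{sigmoid}(z)$. The gates have *range at most $R$* if

$$
\max_t z_{t,i}-\min_t z_{t,i}\le R\qquad\text{for every channel } i.
$$

For example, $z_{t,i}=b_i+\mathbf w_i^\top\mathbf x_t$ with $\|\mathbf x_t\|\le1$ has range at most $2\max_i\|\mathbf w_i\|$. The biases are unrestricted, so channels may have arbitrarily long and arbitrarily different memories.

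**Iteration count.** We consider three classes of mixers:

- *General:* $\|\mathbf M_t\|\le q$.
- *Semidefinite:* $\mathbf M_t$ is symmetric and $0\preceq\mathbf M_t\preceq q\mathbf I$.
- *Static:* $\mathbf M_t=\mathbf M$ for all $t$, with $\|\mathbf M\|\le q$.

Fix a class and a tolerance $\varepsilon\in(0,1)$. Let $\ell^*(T)$ be the least integer such that $\|\mathbf K^\ell\|\le\varepsilon$ for all $\ell\ge\ell^*(T)$, all widths, all gates of range at most $R$ and all mixers in the class. Implied constants depend only on $q,R,\varepsilon$.

A layer of fixed width, with gates and mixers given for all $t\ge1$, *explodes* if some $\mathbf u$ supported at $t=1$ gives $\|\mathbf h_t^*\|\ge c\mu^t$ for all $t$, with $c>0$ and $\mu>1$.

**Related Works.** Among later results, Pethick (2026) certifies a related gated state-space block with a Lipschitz bound containing inverse powers of $1-\rho$, where $\rho$ bounds the decay. Such a bound deteriorates as memory grows, whereas ours in terms of $R$ does not. Movahedi et al. (2026) obtain contraction of looped Transformers from a Lipschitz bound on the looped block. Gonzalez et al. (2026) bound the rates of parallel solvers by a product of a stability factor and a Jacobian error. Their solvers, and the delayed loop of Chiang (2026), terminate within $T$ iterations.

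Gates with values in $\{0,1\}$ give asynchronous relaxation (Chazan and Miranker, 1969; Kozyakin, 1990). Logarithmic losses in Gauss–Seidel methods are known to arise from triangular truncation (Kwapień and Pełczyński, 1970; Oswald and Zhou, 2015). The distinction between constant and time-varying feedback is classical in robust control (Doyle, 1982; Shamma, 1994). We credit individual techniques where they are used.

## 3 Contraction of the Selective Layer

We first compute the Lipschitz constant (Sec. 3.1) and show that it gives the true threshold (Sec. 3.2). We then treat structured mixers (Sec. 3.3) and hidden state dependence (Sec. 3.4).

### 3.1 The Exact Lipschitz Constant

For $0\le a\le b<1$, define

$$
\gamma(a,b)=\left(1+\frac{(b-a)^2}{2(a+b)(1-a)(1-b)}\right)^{1/2},\qquad \gamma(0,0)=1.
$$

> **Theorem 3.1.** Suppose that $\|\mathbf I-\mathbf Q_t\|\le q$ and that the gates of channel $i$ lie in $[a_i,b_i]\subset[0,1)$. Then $f_\theta$ is Lipschitz in $\mathbf h$ with constant $q\max_i\gamma(a_i,b_i)$. If the gates have range at most $R$, it is Lipschitz with constant
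> $$q\cosh(R/2).$$
> Neither constant can be lowered uniformly in $T$. Proof in App. A.1.

Taking $a_i=b_i$ recovers the input-independent theorem and already allows selective mixers. For gates in $[0.99,0.999]$, the gain is $\gamma\approx1.74$, while summing a geometric series gives $10$.

Intuitively, a selective gate amplifies a signal by writing it quickly and forgetting it slowly. The proof uses a quadratic storage function in the sense of Willems (1972). The number $\cosh^2(R/2)$ is the Kantorovich constant of the ratio $e^R$.

### 3.2 Beyond the Threshold

A Lipschitz constant above one in a particular norm need not cause slow convergence. Here it does in the worst case, and the fixed point itself becomes unstable.

> **Theorem 3.2.** If $q\gamma(a,b)>1$, there is an exploding layer with periodic gates in $\{a,b\}$ and periodic $\mathbf M_t$ of rank at most one and norm at most $q$. For general mixers,
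> $$\ell^*(T)=\begin{cases}O(1),&q\cosh(R/2)<1,\\ \Theta(T),&q\cosh(R/2)>1.\end{cases}$$
> Proof in App. A.2.

Thus the hypothesis $q<1$ is insufficient for every $R>0$. The examples are periodic, so they require only a finite input alphabet. The linear upper bound uses an exponentially weighted norm, as in waveform relaxation (Lelarasmee et al., 1982).

### 3.3 Structured Mixers

The diagonal-plus-low-rank, Kronecker and single Householder mixers of Movahedi et al. all have $\mathbf I-\mathbf Q_t\succeq0$. Semidefiniteness raises the threshold, though by a factor of less than two.

> **Theorem 3.3.** For semidefinite mixers, $\ell^*(T)=O(1)$ if $q\cosh^2(R/4)<1$. If $q\cosh^2(R/4)>1$, then $\ell^*(T)=\Theta(T)$, and there is an exploding layer with gates of range $R$ and
> $$\mathbf Q_t=\mathbf I-\alpha_t\bar{\mathbf u}_t\bar{\mathbf u}_t^\top,\qquad \|\bar{\mathbf u}_t\|=1,\quad 0\le\alpha_t\le q.$$
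> Proof in App. A.3.

### 3.4 Hidden State Dependence

Gates and mixers may also depend on the previous iterate. The layer then scans a value sequence $\mathbf v(\mathbf h)$ with logits $\mathbf z(\mathbf h)$.

> **Theorem 3.4.** On a set $\mathcal D\subseteq\mathbb R^{T\times d}$, suppose that $\mathbf v$ is $L_v$-Lipschitz with entries in $[-V,V]$, and that $\mathbf z$ is $L_z$-Lipschitz and always has range at most $R$. Then the layer is Lipschitz on $\mathcal D$ with constant
> $$\cosh(R/2)\,(L_v+2VL_z).$$
> If this is less than one and $\mathcal D=[-V,V]^{T\times d}$, the iteration converges at this rate, from any start in $\mathcal D$, to the unique fixed point in $\mathcal D$. Proof in App. A.4.

Measuring perturbations in logits removes the memory timescale from the estimate. Humphries and Midgley (2026) also use log-timescales to obtain length-independent perturbation bounds for selective state-space models.

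## 4 Static Mixers and the Logarithmic Phase

The examples of Sec. 3 choose a new mixer at every step. A static mixer still gives a dense selective recurrence, because the gates vary. Its convergence behaves quite differently.

> **Theorem 4.1.** Consider static mixers and gates of range at most $R$.
>
> **(a)** For all $d,T,\ell$,
> $$\|\mathbf K^\ell\|\le\sqrt{2\pi T}\,\Big(q\big(\tfrac2\pi R+7\big)\Big)^{\ell}.$$
> In particular, $\ell^*(T)=O(\log T)$ if $q(\frac2\pi R+7)<1$.
>
> **(b)** If $q\cosh(R/2)>1$, then $\ell^*(T)\ge c\log T$ for some $c>0$ and all large $T$.
>
> **(c)** If $R\ge10$ and $\frac2\pi q\,(R-2\ln R-5)>1$, there is an exploding layer, and $\ell^*(T)=\Theta(T)$.
>
> Proof in App. B.

Together with Thm. 3.1, this gives the last row of Table 1. Its logarithmic interval is nonempty for every $R\ge7$. A static mixer therefore leaves the threshold for constant depth unchanged, but raises the threshold for logarithmic depth from about $2e^{-R/2}$ to about $\pi/(2R)$. At $R=16$, general mixers can explode at $q=0.0007$, whereas static mixers converge in logarithmic depth at $q=0.058$.

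The reason is that a static mixer cannot move energy between temporal frequencies. This allows a frequency-weighted norm, as in the scalings of Doyle (1982). We use the discrete $H^{1/2}$ norm, in which the gain of a scan is only linear in $R$. To prove this, we view gates as time changes (cf. Tallec and Ollivier, 2018) and test against step functions, as in the $U^2$–$V^2$ duality (Hadac et al., 2009).

For (b), we pass a signal through banks of channels with many timescales. Each pass nearly attains the Euclidean gain but uses up a constant number of octaves, and a sequence of length $T$ has only $O(\log T)$ octaves. Part (c) adapts the Hilbert-transform example behind triangular truncation to gates of bounded range.

## 5 Discussion

For logits $b_i+\mathbf w_i^\top\mathbf x_t$ with $\|\mathbf x_t\|\le1$, the condition $q\cosh(\max_i\|\mathbf w_i\|)<1$ certifies contraction for every input and can be checked from the weights. When gate range and mixer norm are the only information available, this threshold cannot be improved. Changing the solver does not remove the instability above it, since the explosion occurs in $\mathbf h^*$.

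The lower bounds are worst-case statements, and trained models may avoid the extremal patterns. The examples in Thm. 4.1(b) have a width that grows with $T$, while all exploding examples have fixed width. We do not treat equality at the thresholds or the matrix-state layer FP-Mamba. For static mixers, the second transition is located only within a window of length $O(\log R)$ in $1/q$.

**Conclusion.** The contraction theorem for Fixed-Point RNNs extends to selective gates and mixers at the exact cost of a factor $\cosh(R/2)$. Past this threshold, selective mixers need linear depth in the worst case, while static mixers with a large gate range first pass through a logarithmic phase.

# Appendices

Throughout, $\Gamma=\cosh(R/2)$. Multiplication by time constants is entrywise.

## A Contraction of the Selective Layer (Sec. 3)

### A.1 Proof for Theorem 3.1 (exact gain of a scan)

Consider one channel with gates in $[a,b]$, and let $[\tau_-,\tau_+]$ be the corresponding interval of time constants. If $b=0$, then $S=I$. Otherwise set

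$$
m=\frac{\tau_-+\tau_+}2,\qquad p=\frac{m+\tau_-\tau_+}{1+m}>0.
$$

Substituting $\tau_-=a/(1-a)$ and $\tau_+=b/(1-b)$ gives

$$
\frac mp=1+\frac{(\tau_+-\tau_-)^2}{4(m+\tau_-\tau_+)}=\gamma(a,b)^2. \tag{3}
$$

At a fixed time, abbreviate $h=h_t$, $g=h_t-h_{t-1}$ and $\tau=\tau_t$. Then $v_t=h+\tau g$ and $h_t^2-h_{t-1}^2=2hg-g^2$. Therefore

$$
\begin{aligned}
v_t^2-\frac pm h_t^2-p(h_t^2-h_{t-1}^2)
&=\Big(1-\frac pm\Big)h^2+2(\tau-p)hg+(\tau^2+p)g^2\\
&=(\tau^2+p)\Big(g+\frac{\tau-p}{\tau^2+p}h\Big)^2
+\frac{p(\tau-\tau_-)(\tau_+-\tau)}{m(\tau^2+p)}h^2 .
\end{aligned}
\tag{4}
$$

Both terms are nonnegative. Summing over $t$ with $h_0=0$ yields $\|Sv\|\le\gamma(a,b)\|v\|$. Summing squares over channels proves the first bound.

For gates of range at most $R$, take $\tau_+=e^R\tau_-$. By (3),

$$
\gamma(a,b)^2\le1+\frac{(\tau_+-\tau_-)^2}{4\tau_-\tau_+}=\Gamma^2,
$$

and $\gamma(a,b)\to\Gamma$ as $\tau_-\to\infty$. This proves the second bound and reduces its sharpness to that of the first.

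*Sharpness.* If $a=b$, long constant inputs have gain tending to one. If $a<b$, then $\tau_-<p<\tau_+$, so

$$
r_-=\frac{\tau_-^2+\tau_-}{\tau_-^2+p},\qquad r_+=\frac{\tau_+^2+p}{\tau_+^2+\tau_+}
$$

lie in $[0,1)$. On $\mathbb Z$, take $\tau_t=\tau_-$ for $t\le0$ and $\tau_t=\tau_+$ for $t>0$. Put $\phi_0=1$, and $\phi_{-t}=r_-^t$, $\phi_t=r_+^t$ for $t\ge1$. Let $\psi=\phi+\tau\nabla\phi$.

For $(h,v)=(\phi,\psi)$, both terms in (4) vanish at every time. Summing gives $\|\phi\|=\gamma(a,b)\|\psi\|$. Since $I+\tau\nabla$ is bounded on $\ell_2(\mathbb Z)$, truncating $\phi$ gives finitely supported pairs whose ratio tends to $\gamma(a,b)$. Shifting them into $[1,T]$ and taking $\mathbf M_t=q\mathbf I$ proves sharpness. ∎

### A.2 Proof for Theorem 3.2 (explosion and linear depth)

The constant bound follows from Thm. 3.1. The next lemma converts explosion into an iteration count.

**Lemma A.1.** *In each mixer class, $\ell^*(T)=O(T)$. If the class contains an exploding layer with gates of range at most $R$, then $\ell^*(T)=\Theta(T)$.*

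*Proof.* Let $\mathbf e'=\mathbf K\mathbf e$. Convexity of the square in each channel gives

$$
\|\mathbf e'_t\|^2\le\|\mathbf e'_{t-1}\|^2+q^2\|\mathbf e_t\|^2.
$$

For $N(\mathbf e)=\sum_{t=1}^T(1-q)^t\|\mathbf e_t\|^2$, it follows that $N(\mathbf e')\le(1-q)N(\mathbf e')+q^2N(\mathbf e)$. Thus $N(\mathbf e')\le qN(\mathbf e)$ and $\|\mathbf K^\ell\|^2\le q^\ell(1-q)^{-T}$, which proves the upper bound.

If $\|\mathbf K^\ell\|\le\varepsilon$, then $\mathbf h^*=(\mathbf I-\mathbf K^\ell)^{-1}\sum_{k<\ell}\mathbf K^k\mathbf S\mathbf u$. Both $\|\mathbf K\|$ and $\|\mathbf S\|$ are at most $\Gamma$. For an exploding layer this gives

$$
c\mu^T\le\|\mathbf h^*\|\le\frac{(2\Gamma)^\ell}{1-\varepsilon}\|\mathbf u_1\|,
$$

so $\ell$ is at least linear in $T$. ∎

*Travelling waves.* Let $\tau$ and $\phi\ne0$ be $n$-periodic scalar sequences. For $\mu\ge1$, put

$$
\psi^\mu_j=\phi_j+\tau_j(\phi_j-\phi_{j-1}/\mu).
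$$

Use channels $i\in\mathbb Z_n$, and define

$$
\boldsymbol\tau_t=(\tau_{t+i})_i,\qquad
\mathbf y_t=\mu^t(\phi_{t+i})_i,\qquad
\mathbf w_t=\mu^t(\psi^\mu_{t+i})_i. \tag{5}
$$

Then $\mathbf y+\boldsymbol\tau\nabla\mathbf y=\mathbf w$. Suppose that $\mathbf M_t\mathbf y_t=\mathbf w_t$ for all $t\ge1$. By (2), the input $\mathbf u_1=\boldsymbol\tau_1\mathbf y_0$, with $\mathbf u_t=0$ for $t>1$, has fixed point $\mathbf h^*_t=\mathbf y_t$ for $t\ge1$. Hence the layer explodes if $\mu>1$.

Now assume $q\gamma(a,b)>1$, so that $a<b$. App. A.1 gives a finitely supported pair with $\|\psi\|<q\|\phi\|$. Extend this pair and its gates periodically from a window containing both supports in its interior. Then $\psi^1=\psi$, and by continuity $\|\psi^\mu\|\le q\|\phi\|$ over one period for some $\mu>1$. The matrices

$$
\mathbf M_t=\mathbf w_t\mathbf y_t^\top/\|\mathbf y_t\|^2
$$

are periodic, have norm at most $q$, and map $\mathbf y_t$ to $\mathbf w_t$. This layer explodes.

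Finally, if $q\Gamma>1$, App. A.1 provides $a,b$ with logit difference $R$ and $q\gamma(a,b)>1$. Lemma A.1 completes the proof. ∎

### A.3 Proof for Theorem 3.3 (semidefinite mixers)

Put $c=q/2$. Since $1+\Gamma=2\cosh^2(R/4)$, the claimed threshold is $c(1+\Gamma)=1$.

*Below the threshold.* Choose $r>1$ with $rc(1+\Gamma)<1$. Write $\mathbf M=c\mathbf I+\mathbf N$, where $\|\mathbf N\|\le c$. For complex $|\zeta|\le r$, define

$$
\mathbf S_\zeta=(\mathbf I-\zeta c\mathbf S)^{-1}\mathbf S=\sum_{k\ge0}(\zeta c)^k\mathbf S^{k+1}.
$$

The entries of $\mathbf S$ are nonnegative and its row sums are at most one. So the series converges, and entrywise domination gives $\|\mathbf S_\zeta\|\le\|\mathbf S_r\|$.

By (2), $\mathbf S_r=((1-rc)\mathbf I+\boldsymbol\tau\nabla)^{-1}$. This is $(1-rc)^{-1}$ times a scan with time constants $\boldsymbol\tau/(1-rc)$, whose range is still at most $R$. Hence

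$$
rc\,\|\mathbf S_\zeta\|\le\vartheta:=\frac{rc\,\Gamma}{1-rc}<1.
$$

From $\mathbf I-\zeta\mathbf K=(\mathbf I-\zeta c\mathbf S)(\mathbf I-\zeta\mathbf S_\zeta\mathbf N)$ we obtain

$$
\|(\mathbf I-\zeta\mathbf K)^{-1}\|
=\|(\mathbf I-\zeta\mathbf S_\zeta\mathbf N)^{-1}(\mathbf I+\zeta c\mathbf S_\zeta)\|
\le\frac{1+\vartheta}{1-\vartheta}.
$$

Cauchy's estimate gives $\|\mathbf K^\ell\|\le\frac{1+\vartheta}{1-\vartheta}r^{-\ell}$, uniformly in $d$ and $T$.

*Above the threshold.* The number $q'=c/(1-c)$ lies in $(1/\Gamma,1)$. App. A.2 gives a wave (5) of range $R$ with $\mu>1$ and $\|\mathbf w_t\|\le q'\|\mathbf y_t\|$. Rescale its time constants by $1-c$, which preserves their range. Then

$$
\mathbf y+(1-c)\boldsymbol\tau\nabla\mathbf y=\tilde{\mathbf w},\qquad
\tilde{\mathbf w}=c\mathbf y+(1-c)\mathbf w.
$$

We have $\|\tilde{\mathbf w}_t-c\mathbf y_t\|\le c\|\mathbf y_t\|$, or equivalently $\|\tilde{\mathbf w}_t\|^2\le q\langle\tilde{\mathbf w}_t,\mathbf y_t\rangle$. Take

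$$
\mathbf M_t=\tilde{\mathbf w}_t\tilde{\mathbf w}_t^\top/\langle\tilde{\mathbf w}_t,\mathbf y_t\rangle,
$$

or $\mathbf M_t=0$ if $\tilde{\mathbf w}_t=0$. These matrices have the required form and map $\mathbf y_t$ to $\tilde{\mathbf w}_t$. The layer explodes, and Lemma A.1 applies. ∎

### A.4 Proof for Theorem 3.4 (hidden state dependence)

Take two points of $\mathcal D$ and interpolate linearly between their pairs $(\mathbf z,\mathbf v)$. The bounds on the gate range and on the entries of $\mathbf v$ hold along the whole segment. Let $\mathbf y$ be the scan output. Its entries are convex combinations of zero and entries of $\mathbf v$, so they lie in $[-V,V]$.

Differentiating $\mathbf y+e^{\mathbf z}\nabla\mathbf y=\mathbf v$ along the segment gives

$$
\dot{\mathbf y}+e^{\mathbf z}\nabla\dot{\mathbf y}=\dot{\mathbf v}-\dot{\mathbf z}\odot(\mathbf v-\mathbf y).
$$

By App. A.1, $\|\dot{\mathbf y}\|\le\Gamma(\|\dot{\mathbf v}\|+2V\|\dot{\mathbf z}\|)$. Integration proves the Lipschitz bound. If $\mathcal D=[-V,V]^{T\times d}$, the layer maps $\mathcal D$ into itself, and Banach's fixed-point theorem gives the last claim. ∎

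## B Static Mixers and the Logarithmic Phase (Sec. 4)

We use scans on $\mathbb Z$ with bounded time constants, given by

$$
(Sv)_t=\sum_{j\le t}(1-\lambda_j)\lambda_{j+1}\cdots\lambda_t\,v_j. \tag{6}
$$

The weights sum to one and decay geometrically. Hence $S$ is bounded on $\ell_2(\mathbb Z)$, and for bounded $v$ it gives the unique bounded solution of (2). For sequences in $\ell_2(\mathbb Z)$, write $\hat f(\omega)=\sum_tf_te^{-\mathrm it\omega}$.

### B.1 Proof for Theorem 4.1(a) (the gain in $H^{1/2}$ is linear in $R$)

**Step 1: the norm.** Let $(D_sf)_t=f_t-f_{t-s}$ and $a_s=1/(s^2-\frac14)$. Define

$$
[f]^2=\frac1{2\pi}\int_{-\pi}^{\pi}2|\sin(\omega/2)|\,|\hat f(\omega)|^2\,d\omega
=\frac1\pi\sum_{s\ge1}a_s\|D_sf\|^2. \tag{7}
$$

The equality follows from the Fourier series $|\sin x|=\frac8\pi\sum_{s\ge1}\frac{\sin^2(sx)}{4s^2-1}$. Parseval and Cauchy–Schwarz give

$$
|\langle f,\nabla g\rangle|\le[f][g]. \tag{8}
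$$

For real $0<A\le B$, we have

$$
\sum_{s\le A}s^2a_s\le\frac43A,\qquad
\sum_{A<s\le B}sa_s\le\ln\frac BA+\frac32,\qquad
\sum_{s>B}a_s=\frac1{\lfloor B\rfloor+1/2}\le\frac2B. \tag{9}
$$

The first bound uses $s^2a_s\le4/3$, and the third sum telescopes. The second uses $sa_s\le1/s+a_s/4$ and $\sum_sa_s=2$.

Fix a channel with $\tau_t\in[\tau_-,\tau_+]$, where $\tau_+=e^R\tau_-$. We will prove

$$
[Sv]\le\big(\tfrac2\pi R+7\big)[v]\qquad\text{for all }v\in\ell_2(\mathbb Z). \tag{10}
$$

**Step 2: backward scans of step functions.** Partition $\mathbb Z$ into consecutive intervals $I_j$ of a common length $s\le\tau_+$. Let $w=\sum_jc_j1_{I_j}$ with $\sum_jc_j^2=1$. Let $u$ be the backward scan of $w$, so that

$$
u+\tau\nabla^*u=w,\qquad(\nabla^*u)_t=u_t-u_{t+1}.
$$

Mark each time $t$ independently with probability $1-\lambda_t$, and let $J(t)$ be the first marked time at or after $t$. Then $u_t=\mathbb E\,w_{J(t)}$, and $J$ is nondecreasing.

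A nondecreasing sequence of times enters and leaves each $I_j$ at most once. Using $(c-c')^2\le2c^2+2c'^2$ and Jensen's inequality, we obtain

$$
\sum_k(u_{t_{k+1}}-u_{t_k})^2\le4 \tag{11}
$$

for every increasing sequence $(t_k)$. We now bound $\|D_ru\|^2$ in three ways.

- Applying (11) to each residue class modulo $r$ gives $\|D_ru\|^2\le4r$.
- Since $\langle u,\nabla^*u\rangle=\frac12\|\nabla^*u\|^2\ge0$, we have $\tau_-\|\nabla^*u\|^2\le\langle w,\nabla^*u\rangle$. Telescoping on each $I_j$ and using Cauchy–Schwarz with (11) bounds the right side by $2$. Thus $\|D_ru\|^2\le r^2\|\nabla^*u\|^2\le2r^2/\tau_-$.
- If $t$ lies $n$ steps before the start of $I_j$, then $\Pr(J(t)\in I_j)\le(\tau_+/(1+\tau_+))^n$. Hence $\sum_t\Pr(J(t)\in I_j)\le s+\tau_+\le2\tau_+$. Jensen gives $\|u\|^2\le2\tau_+$, so $\|D_ru\|^2\le8\tau_+$.

Split (7) at $2\tau_-$ and $2\tau_+$, and apply (9):

$$
\pi[u]^2\le\tfrac{16}3+4\big(R+\tfrac32\big)+8\le4(R+5). \tag{12}
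$$

**Step 3: intermediate scales.** Let $h=Sv$. For $w,u$ as in Step 2,

$$
\langle w,\nabla h\rangle=\langle u,\nabla h\rangle+\langle\nabla^*u,\tau\nabla h\rangle=\langle u,\nabla v\rangle\le[u][v].
$$

The supremum of the left side over unit vectors $(c_j)$ is the $\ell_2$ norm of the increments of $h$ across the intervals $I_j$. Square this bound and sum over the $s$ translates of the partition. By (12),

$$
\|D_sh\|^2\le\frac{4s}\pi(R+5)[v]^2\qquad(s\le\tau_+). \tag{13}
$$

**Step 4: small and large scales.** By (2) and (8),

$$
\sum_t\tau_t(\nabla h)_t^2=\langle v-h,\nabla h\rangle\le\langle v,\nabla h\rangle\le[v][h].
$$

Consequently $\|\nabla h\|^2\le[v][h]/\tau_-$ and $\|v-h\|^2\le\tau_+[v][h]$. For every $s$, it follows that

$$
\|D_sh\|^2\le\frac{s^2}{\tau_-}[v][h],\qquad
\|D_sh\|^2\le2\|D_sv\|^2+8\tau_+[v][h].
$$

In (7), use the first bound for $s\le\tau_-$, the bound (13) for $\tau_-<s\le\tau_+$, and the second bound for $s>\tau_+$. By (9),

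$$
[h]^2\le\frac{52}{3\pi}[v][h]+\Big(2+\frac4{\pi^2}\big(R+\tfrac32\big)(R+5)\Big)[v]^2.
$$

For $v\ne0$, put $x=[h]/[v]$. Since $52/(3\pi)<6$,

$$
(x-3)^2\le11+\frac4{\pi^2}\big(R+\tfrac32\big)(R+5)\le\big(\tfrac2\pi R+4\big)^2.
$$

This proves (10).

**Step 5: iteration.** Define $[\cdot]$ for vector sequences by summing squares over channels. A static mixer commutes with every $D_s$, so $[\mathbf M\mathbf e]\le q[\mathbf e]$.

Extend $\mathbf e\in\mathbb R^{T\times d}$ by zero, and extend the gates by their endpoint values. On $\mathbb Z$, let $\mathbf g=(\mathbf S\mathbf M)^\ell\mathbf e$. By causality, $\mathbf g$ vanishes for $t\le0$ and agrees with $\mathbf K^\ell\mathbf e$ on $[1,T]$. Thus $\|D_s\mathbf g\|\ge\|\mathbf K^\ell\mathbf e\|$ for $s\ge T$. Since $\sum_{s\ge T}a_s\ge1/T$ and $[\mathbf e]^2\le2\|\mathbf e\|^2$,

$$
\|\mathbf K^\ell\mathbf e\|\le\sqrt{\pi T}\,[\mathbf g]
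\le\sqrt{2\pi T}\,\Big(q\big(\tfrac2\pi R+7\big)\Big)^\ell\|\mathbf e\|.\qquad∎
$$

### B.2 Proof for Theorem 4.1(b) (logarithmic depth is necessary)

Assume $q\Gamma>1$, which forces $R>0$. Constants in this proof depend only on $q$ and $R$.

**Step 1: a band-limited pulse.** Let $\theta(x)=1$ for $x\le0$ and $\theta(x)=e^R$ for $x>0$. The operator

$$
(\mathcal Sv)(x)=\int_{-\infty}^x\frac1{\theta(y)}\exp\Big(-\int_y^x\frac{ds}{\theta(s)}\Big)v(y)\,dy
$$

solves $h+\theta h'=v$. Its kernel is at most $\exp(-e^{-R}|x-y|)$, so it is bounded on $L^1(\mathbb R)$ and $L^2(\mathbb R)$.

Put $\eta=\tanh(R/2)$. The function $h(x)=\exp(-\eta|x|/\theta(x))$ has input $v=(1+\eta)h$ for $x<0$ and $v=(1-\eta)h$ for $x>0$. Therefore

$$
\frac{\|h\|^2}{\|v\|^2}=\frac{1+e^R}{(1+\eta)^2+e^R(1-\eta)^2}=\Gamma^2.
$$

By density, we can replace $v$ by a real Schwartz function whose Fourier transform has compact support away from zero, such that $h=\mathcal Sv$ still satisfies $q\|h\|>\|v\|$. Fix this pair. Choose an integer $A\ge2$ and $\rho>1$ such that $\hat v$ is supported in $1/A\le|\xi|\le A$ and

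$$
q^2\int_{1/A}^A|\hat h|^2>\rho^2\int_0^\infty|\hat v|^2. \tag{14}
$$

**Step 2: discrete copies.** For integers $\sigma\ge A$, set $v^\sigma_t=v(t/\sigma)$ and $\tau^\sigma_t=\sigma\theta(t)$. Let $h^\sigma$ be the resulting scan on $\mathbb Z$. Its gates have range $R$. Poisson summation gives

$$
\sigma^{-1}\widehat{v^\sigma}(\omega)=\hat v(\sigma\omega)\qquad(|\omega|\le\pi). \tag{15}
$$

Evaluate $\sigma$ times the kernel in (6) at $t=\lfloor\sigma x\rfloor$ and $j=\lfloor\sigma y\rfloor$. As $\sigma\to\infty$, it converges almost everywhere to the kernel of $\mathcal S$, and it is bounded by $e\cdot\exp(-|x-y|/(1+e^R))$. Also $|v(\lfloor\sigma y\rfloor/\sigma)|\le C/(1+y^2)$.

Dominated convergence on $\mathbb R^2$ shows that $x\mapsto h^\sigma_{\lfloor\sigma x\rfloor}$ converges to $h$ in $L^1$. Hence

$$
\sigma^{-1}\widehat{h^\sigma}(\xi/\sigma)\longrightarrow\hat h(\xi)
\qquad\text{uniformly for }|\xi|\le A. \tag{16}
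$$

For large $\sigma$, we also have $c_1\sigma\le\|h^\sigma\|^2\le c_2\sigma$ with $c_1>0$. The lower bound follows from (14), (16) and Parseval. The upper bound follows from (15) and $\|h^\sigma\|\le\Gamma\|v^\sigma\|$, which is (4) summed over $\mathbb Z$.

**Step 3: nested banks of timescales.** Fix $\ell\ge1$ and a large integer $\sigma_0$. For $0\le k\le\ell$, define

$$
\Sigma_k=\mathbb Z\cap[\sigma_0A^{2k},\,2\sigma_0A^{4\ell-2k}],\qquad
V_k=\sum_{\sigma\in\Sigma_k}\sigma^{-2}|\widehat{v^\sigma}|^2,\qquad
H_k=\sum_{\sigma\in\Sigma_k}\sigma^{-2}|\widehat{h^\sigma}|^2.
$$

We claim that $\sigma_0$ can be chosen independently of $\ell$ so that

$$
\rho^2V_{k+1}(\omega)\le q^2H_k(\omega)\qquad(0\le k<\ell,\ |\omega|\le\pi). \tag{17}
$$

Both sides are even and $V_{k+1}(0)=0$, so assume $\omega>0$ and $V_{k+1}(\omega)\ne0$. By (15), some $\sigma\in\Sigma_{k+1}$ has $\sigma\omega\in[1/A,A]$. In particular, $\omega\le A/\sigma_0$. Every integer $\sigma'$ with $\sigma'\omega\in[1/A,A]$ lies in $[\sigma/A^2,\sigma A^2]$, and therefore in $\Sigma_k$.

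The functions $|\hat v|^2$ and $|\hat h|^2$ are continuous. Riemann sums of mesh $\omega$, together with (15) and (16), give

$$
\omega V_{k+1}(\omega)\le\int_0^\infty|\hat v|^2+o(1),\qquad
\omega H_k(\omega)\ge\int_{1/A}^A|\hat h|^2-o(1).
$$

The errors tend to zero as $\sigma_0\to\infty$, uniformly in $k,\ell,\omega$. The strict inequality (14) now proves (17).

**Step 4: the mixer.** We first allow countably many channels. Bank $k$ has channels $(\sigma,n)\in\Sigma_k\times\mathbb Z$, with time constants $\tau^\sigma_{t+n}$. Define square-summable vectors supported in this bank by

$$
\mathbf a^k_t=(\sigma^{-1}v^\sigma_{t+n})_{\sigma,n},\qquad
\mathbf b^k_t=(\sigma^{-1}h^\sigma_{t+n})_{\sigma,n}.
$$

For every finitely supported real sequence $(c_t)$, Parseval and (17) give

$$
\Big\|\rho\sum_tc_t\mathbf a^{k+1}_t\Big\|^2
=\frac{\rho^2}{2\pi}\int_{-\pi}^{\pi}|\hat c|^2V_{k+1}
\le\frac{q^2}{2\pi}\int_{-\pi}^{\pi}|\hat c|^2H_k
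=q^2\Big\|\sum_tc_t\mathbf b^k_t\Big\|^2.
$$

So $\mathbf b^k_t\mapsto\rho\mathbf a^{k+1}_t$, for all $t$ simultaneously, defines a linear map of norm at most $q$ on the closed span of the $\mathbf b_t^k$. Extend it by zero on the orthogonal complement in bank $k$. This is the factorization argument of Douglas (1966).

Let $\mathbf M$ act by these maps on banks $0,\dots,\ell-1$ and by zero on bank $\ell$. Different banks have orthogonal images, so $\mathbf M$ is a static mixer with $\|\mathbf M\|\le q$.

The norms $\beta_k=\|\mathbf b_t^k\|$ do not depend on $t$ and are nonincreasing in $k$. By Step 2, $\beta_k^2$ is comparable to $\sum_{\sigma\in\Sigma_k}1/\sigma$. This sum is $O(\ell)$ for $k=0$ and at least $1/2$ for $k=\ell$. Hence $\beta_\ell/\beta_0\ge c_3/\sqrt\ell$ with $c_3>0$.

**Step 5: finite length and width.** Restrict time to $[1,T]$, with zero initial state. Then

$$
\mathbf S\mathbf a^k=\mathbf b^k-\mathbf r^k,\qquad
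\mathbf r^k_t=\mathbf\Lambda_t\cdots\mathbf\Lambda_1\mathbf b^k_0.
$$

Summing a geometric series gives $\|\mathbf r^k\|\le\sqrt{\tau_{\max}}\,\beta_0$, where $\tau_{\max}=2e^R\sigma_0A^{4\ell}$. Since $\mathbf K\mathbf b^k=\rho(\mathbf b^{k+1}-\mathbf r^{k+1})$,

$$
\mathbf K^\ell\mathbf b^0=\rho^\ell\mathbf b^\ell-\sum_{k=1}^\ell\rho^k\mathbf K^{\ell-k}\mathbf r^k.
$$

Using $\|\mathbf K\|\le\Gamma$ and $\|\mathbf b^k\|=\sqrt T\beta_k$, we obtain

$$
\|\mathbf K^\ell\|\ge\rho^\ell\Big(\frac{c_3}{\sqrt\ell}-\ell\,\Gamma^\ell\sqrt{\tau_{\max}/T}\Big).
$$

There is a constant $C>1$ such that the right side is at least $c_3\rho^\ell/(2\sqrt\ell)$ whenever $T\ge C^\ell$. For large $T$ and $\ell=\lfloor\log_CT\rfloor$, this exceeds one.

Finally, let $\mathbf P_N$ project onto the finitely many channels with $|n|\le N$. It commutes with $\mathbf S$, and $(\mathbf S\mathbf P_N\mathbf M\mathbf P_N)^\ell$ converges strongly to $\mathbf K^\ell$. For some $N$, the finite-width layer with static mixer $\mathbf P_N\mathbf M\mathbf P_N$ therefore also has $\ell$-step gain greater than one. Thus $\ell^*(T)>\lfloor\log_CT\rfloor$. ∎

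### B.3 Proof for Theorem 4.1(c) (an exploding layer with a static mixer)

Let $n$ be the largest even integer not exceeding $e^R/R^2$. Since $R\ge10$, we have $n+1\ge e^R/(2R^2)$. Take

$$
\tau_j=\begin{cases}1/R,&n\mid j,\\ e^R/R,&\text{otherwise.}\end{cases}
$$

These gates have range $R$. We work with antiperiodic sequences, $f_{j+n}=-f_j$. Their frequencies are $\omega_k=(2k+1)\pi/n$ for $0\le k<n$, and their Fourier coefficients are $\hat f_k=\sum_{j=0}^{n-1}f_je^{-\mathrm ij\omega_k}$.

Define $\psi$ by

$$
\hat\psi_k=\frac1{Z\sin(\omega_k/2)},\qquad
Z=\frac1n\sum_{k=0}^{n-1}\frac1{\sin(\omega_k/2)}.
$$

Then $\psi$ is real, $\psi_0=1$ and $|\psi_j|\le1$. By symmetry and $\sin x\le x$,

$$
Z\ge\frac4\pi\sum_{k=0}^{n/2-1}\frac1{2k+1}\ge\frac2\pi\ln(n+1)\ge\frac2\pi(R-2\ln R-\ln2). \tag{18}
$$

Let $\phi=S\psi$. This sequence is antiperiodic and satisfies $|\phi_j|\le1$. By (2),

$$
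\sum_{j=1}^{n-1}|(\nabla\phi)_j|\le\frac{2nR}{e^R}\le\frac2R,\qquad
\phi_0=1-\frac{(\nabla\phi)_0}R\ge1-\frac2R.
$$

It follows that $(\nabla\phi)_0=\phi_0+\phi_{n-1}\ge2-6/R$. This one jump dominates every Fourier coefficient:

$$
2\sin(\omega_k/2)\,|\hat\phi_k|=|\widehat{(\nabla\phi)}_k|\ge2-\frac8R.
$$

With (18), we get for every $k$

$$
\frac{|\hat\phi_k|}{|\hat\psi_k|}\ge Z\Big(1-\frac4R\Big)\ge\frac2\pi(R-2\ln R-5)>\frac1q.
$$

The sequence $\psi^\mu$ of App. A.2 is antiperiodic and tends to $\psi$ as $\mu\to1$. So some $\mu>1$ satisfies $|\widehat{\psi^\mu}_k|\le q|\hat\phi_k|$ for all $k$.

Let $\mathbf M$ be the circulant matrix on $\mathbb Z_{2n}$ with eigenvalue $\widehat{\psi^\mu}_k/\hat\phi_k$ at frequency $\omega_k$, and eigenvalue zero at the remaining frequencies. It is real by conjugate symmetry, has norm at most $q$, and maps $\phi$ to $\psi^\mu$. Since it commutes with shifts, it maps $\mathbf y_t$ to $\mathbf w_t$ for every $t$ in the wave (5) of period $2n$. The layer explodes, and Lemma A.1 gives $\ell^*(T)=\Theta(T)$. ∎
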